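# Exact Consistency Thresholds for the Iterates of Proximal Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares learning with bounded outputs and a countable dictionary whose feature map is bounded in $\ell^2$. The estimator is the $m_n$-th forward-backward iterate, started at $0$ with a fixed step, for the empirical risk of $n$ observations plus $\lambda_n$ times a nonnegative convex penalty that vanishes at $0$. Here $m_n\to+\infty$ and $\lambda_n\to0$. For the $\ell^1$ penalty, we prove that the estimator is consistent in probability for all such dictionaries and all distributions if and only if $\log\min\{m_n/n,n\}\le c(1+n\lambda_n^2)$ for some constant $c$. In particular, the threshold for the Lasso minimizer is $\lambda_n\asymp\sqrt{(\log n)/n}$. If consistency is also required for all penalties, the exact condition is $m_n=O(n)$. For the accelerated algorithm it is $m_n^2=O(n/\log n)$, and interval constraints already force the logarithm. The main tool is a generalization bound on $\ell^r$ balls, $1\le r<2$, which depends only logarithmically on the instability of the learning rule.

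## 1 Introduction

Given a dictionary $(\phi_k)_{k\in\mathbb K}$ and independent observations $(X_i,Y_i)_{1\le i\le n}$, one looks for a predictor $f_u=\sum_k\mu_k\phi_k$, where $u=(\mu_k)_{k\in\mathbb K}\in\ell^2(\mathbb K)$, by running a proximal algorithm on

$$J_n(u)=\frac1{2n}\sum_{i=1}^n|f_u(X_i)-Y_i|^2+\lambda_nG(u).\tag{1.1}$$

Combettes, Salzo, and Villa [6] proposed the penalty

$$G(u)=\sum_{k\in\mathbb K}(\iota_{C_k}+\sigma_{D_k}+h_k)(\mu_k).\tag{1.2}$$

The intervals $C_k$ are hard constraints, the intervals $D_k$ set the thresholds, and $h_k-\eta|\cdot|^r$ is convex and nonnegative for some $\eta>0$ and $r\in\left]1,2\right]$. They proved that sufficiently accurate minimizers of (1.1) are consistent when $n\lambda_n^{4/r}\to+\infty$. Separately, they proved that a thresholding algorithm minimizes (1.1). Their statistical argument depends on the terms $h_k$, so it covers neither the Lasso nor pure constraints.

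In practice the estimator is an iterate, and both $\lambda_n$ and the number $m_n$ of iterations regularize it. We determine which sequences $(\lambda_n,m_n)$ make this iterate consistent, with no strict convexity of the penalty and no requirement on the optimization error. We assume that the outputs and the $\ell^2$ norm of the feature map are bounded, that $G\ge G(0)=0$, and that $\lambda_n\to0$ and $m_n\to+\infty$. The word *universal* refers to all such dictionaries and all distributions. We obtain the following results.

- Iterative soft thresholding [8] is universally consistent in probability if and only if, for some constant $c$,
$$\min\{m_n,n^2\}\le n\exp\big(c(1+n\lambda_n^2)\big).\tag{1.3}$$
Thus $O(n)$ iterations need no lower bound on $\lambda_n$, and $n\log n$ iterations need $\lambda_n\gtrsim\sqrt{(\log\log n)/n}$. Exact minimization needs $\lambda_n\gtrsim\sqrt{(\log n)/n}$. With $\lambda_n^{2/r}$ in place of $\lambda_n^2$, condition (1.3) is exact for the class of convex penalties $G\ge\|\cdot\|_r^r$, where $1\le r<2$.
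- Early stopping alone gives universal consistency in probability, for every convex penalty or constraint, if and only if $m_n=O(n)$.
- For the accelerated algorithm, the corresponding condition is $m_n^2=O(n/\log n)$, whereas for $G=0$ it is $m_n^2=O(n)$. Inertia and hard constraints together therefore have a statistical cost that neither has alone.

Uniform convergence explains the range $n\lambda_n^2\gtrsim\log n$ in (1.3), and leave-one-out stability explains the range $m_n=O(n)$. Between them the first argument loses $\log n$ and the second loses a power of $m_n/n$. Theorem 2.6 loses only $\log(m_n/n)$.

Section 2 states the results and relates them to earlier work. The generalization bound is proved in Section 3, the sufficient conditions in Section 4, and their necessity in Section 5. Appendix A gathers deterministic estimates on the two algorithms.

**Notation.** The set $\mathbb K$ is at most countable, $\|\cdot\|_r$ is the norm of $\ell^r(\mathbb K)$, $\|\cdot\|=\|\cdot\|_2$, and $r^*$ is the conjugate exponent of $r$. The class $\Gamma_0(\mathcal H)$ consists of the proper lower semicontinuous convex functions on a Hilbert space $\mathcal H$. We write $\iota_C$, $\sigma_C$, and $\operatorname{prox}$ for indicator functions, support functions, and proximity operators. The empirical measure of the first $n$ observations is $P_n$, and $\|f\|_{(n)}^2=P_nf^2$. For a sequence $(x_j)_{j\ge-1}$ with $x_{-1}=x_0=0$, we set

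$$\widetilde x_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1}).$$

## 2 Problem setting and main results

**Assumption 2.1.** A *problem* consists of a measurable space $\mathcal X$, a probability measure $P$ on $\mathcal X\times[-1,1]$ with marginal $P_{\mathcal X}$, and measurable functions $(\phi_k)_{k\in\mathbb K}$ whose feature map $\Phi=(\phi_k)_{k\in\mathbb K}$ satisfies

$$(\forall x\in\mathcal X)\quad\|\Phi(x)\|\le1.$$

The pairs $Z_i=(X_i,Y_i)$ are independent with law $P$, and $f_u=\langle u\mid\Phi(\cdot)\rangle$. A *penalty* is a function $G\in\Gamma_0(\ell^2(\mathbb K))$ such that $G\ge G(0)=0$. The sequences $(\lambda_n)$ and $(m_n)$ are deterministic, with $0<\lambda_n\to0$ and $1\le m_n\to+\infty$.

Other bounds on the outputs and on $\Phi$ reduce to these by rescaling.

**Algorithm 2.2.** Set

$$T_n\colon u\mapsto\operatorname{prox}_{\lambda_nG}\Big(u-\frac1n\sum_{i=1}^n\big(f_u(X_i)-Y_i\big)\Phi(X_i)\Big).$$

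Starting from $u_{-1}=u_0=0$, the *forward-backward* iteration is

$$u_{j+1}=T_nu_j,\tag{2.1}$$

and the *accelerated* iteration, a standard form of FISTA [3], is

$$u_{j+1}=T_n\widetilde u_j.\tag{2.2}$$

In both cases $\widehat u_n=u_{m_n}$ and $\widehat f_n=f_{\widehat u_n}$. For (2.1) with a coercive penalty we also allow $m_n=+\infty$. Then $\widehat u_n$ is any measurable choice of a minimizer of $J_n$.

Let $R(f)=\int|f(x)-y|^2\,dP$. Let $\mathcal C$ be the closure of $\{f_u\mid u\in\operatorname{dom}G\}$ in $L^2(P_{\mathcal X})$, and let $f_{\mathcal C}$ be the minimizer of $R$ on $\mathcal C$. The estimator is *weakly* or *strongly consistent* if $\|\widehat f_n-f_{\mathcal C}\|_{L^2}\to0$ in probability or almost surely, respectively. We say that it *diverges* if $\limsup R(\widehat f_n)=+\infty$ almost surely. In our examples the risk tends to $+\infty$ along a deterministic subsequence, so weak consistency fails as well.

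**Theorem 2.3.** *Under Assumption 2.1, let $r\in[1,2[$ and use iteration (2.1). Consider the condition*

$$\sup_n\frac{\log\min\{m_n/n,\,n\}}{1+n\lambda_n^{2/r}}<+\infty.\tag{2.3}$$

(i) *If (2.3) holds, the estimator is weakly consistent for every problem and every penalty $G\ge\|\cdot\|_r^r$.*

(ii) *If (2.3) fails, the estimator diverges, and is not weakly consistent, for some problem and some penalty $G\ge\|\cdot\|_r^r$ of the form (1.2) with $h_k=0$. When $r=1$, one can take $G=\|\cdot\|_1$.*

(iii) *If $\log n=O(n\lambda_n^{2/r})$, the estimator is strongly consistent for every problem and every penalty $G\ge\|\cdot\|^r$. This item holds for all $r\ge1$.*

For Lasso minimizers, weak and strong universal consistency are therefore both equivalent to $\liminf\lambda_n\sqrt{n/\log n}>0$. The next result needs no coercivity.

**Theorem 2.4.** *Under Assumption 2.1, let every $m_n$ be finite.*

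(i) *Use (2.1). If $m_n=O(n)$, then $\mathsf E\|\widehat f_n-f_{\mathcal C}\|_{L^2}^2\to0$ for every problem and every penalty. Otherwise the estimator diverges for some problem with $G=0$.*

(ii) *Use (2.2). If $m_n^2=O(n/\log n)$, the estimator is strongly consistent for every problem and every penalty. Otherwise it diverges for some problem and some penalty $G(u)=\sum_k\iota_{C_k}(\mu_k)$, where the $C_k$ are closed intervals containing $0$.*

(iii) *Use (2.2) with $G=0$. If $m_n^2=O(n)$, then $\mathsf E\|\widehat f_n-f_{\mathcal C}\|_{L^2}^2\to0$ for every problem. Otherwise the estimator diverges for some problem.*

*In each case of divergence, weak consistency fails too.*

Theorem 2.3(i) rests on a bound that applies to general learning rules.

**Definition 2.5.** Fix $n$. A *rule* $U$ assigns a vector $U(S)\in\ell^2(\mathbb K)$ to each family $(x_i,y_i)_{i\in S}$ of at most $2n$ examples, measurably and independently of their order. It is *$\Lambda$-stable* if each such family admits weights $\alpha_i(S)\ge0$ such that

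$$\sum_{i\in S}\alpha_i(S)^2\le\Lambda^2\quad\text{and}\quad(\forall S'\subset S)\;\;\|U(S)-U(S')\|\le\sum_{i\in S\smallsetminus S'}\alpha_i(S).$$

**Theorem 2.6.** *Let $r\in[1,2[$. There is a constant $c_r$ with the following property. Consider any problem, let $U$ be $\Lambda$-stable, let $\rho>0$ and $\tau>0$, and set $v=U(Z_1,\dots,Z_n)$. With probability at least $1-e^{-\tau}$,*

$$\|v\|_r\le\rho\quad\Rightarrow\quad\|f_v\|_{L^2}^2\le c_r\Big(\|f_v\|_{(n)}^2+\frac{\rho^2}{n}\Big(\log\Big(2+\frac\Lambda\rho\Big)+\tau\Big)\Big).\tag{2.4}$$

**Remark 2.7.**

(i) A constant factor in $G$ can be absorbed in $\lambda_n$. Hence Theorems 2.3(iii) and 2.4(i) apply to the model of [6] whenever $0\in\bigcap_kD_k$, and so does Theorem 2.3(i) when $r<2$. The consistency proofs in [6, 7, 9] concern exact or approximate minimizers and use total convexity.

(ii) Random design guarantees for $\ell^1$ methods, with logarithmic losses, appear in [2, 10]. Uniform bounds of the shape (2.4), with powers of $\log n$, appear in [19]. Theorem 2.3(iii) and the positive part of Theorem 2.4(ii) follow the same route, through a covariance estimate of [18]. Designs with unobserved atoms, which we use in Section 5, were used for constrained least squares in [20].

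(iii) Early stopping of linear iterations is studied in [22] and, with acceleration, in [17]. Mirror descent with a fixed design is treated in [21]. Lemma 3.2 is a stability estimate of the kind developed in [12, 14], and exchangeability was used at the scale $\lambda\asymp1/n$ for ridge regression in [16]. Attia and Koren [1] showed that accelerated gradient descent can be exponentially unstable on nonquadratic objectives. Theorem 2.4(ii) shows that, for constrained least squares, acceleration changes the consistency threshold by exactly a logarithm.

(iv) The results closest to Theorem 2.6 that we know of remove or reduce logarithms in classification through compression sets [5, 11]. Our proof borrows two devices. One is the search by successive deletion of influential constraints [15]. The other is the encoding of a labeling by the mistakes of an online algorithm [4, 23].

(v) The necessary conditions concern the class of all dictionaries. A particular dictionary may allow weaker ones. We do not settle Theorem 2.3(i) for $r=2$, nor strong consistency on the whole range (2.3).

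## 3 Stability and generalization

In this section $c$ denotes constants that depend only on $r$, and $\Gamma=2+\Lambda/\rho$. We first count the groups of examples whose deletion makes the output large on the group itself and on few other examples.

**Lemma 3.1.** *Let $U$ be $\Lambda$-stable, let $1\le d\le n$ and $s\ge1$, and set $h=\rho/s$. Fix examples indexed by $I=\{1,\dots,n+d\}$. For $D\subset I$, set*

$$v_D=U(I\smallsetminus D)\quad\text{and}\quad B_D=\{i\in I\mid f_{v_D}(x_i)\ge h/2\}.$$

*Call $D$ exposed if*

$$|D|=d,\qquad\|v_D\|_r\le\rho,\qquad\min_{i\in D}f_{v_D}(x_i)\ge h,\qquad|B_D|\le2d.$$

*Then there are at most $16^d\exp\big(cs^r\log(ds\Gamma)\big)$ exposed sets.*

*Proof.* Fix the weights of Definition 2.5 for all subfamilies, and let $D$ be exposed. We describe $D$ by a short code, to be read by someone who knows the examples, the rule, and the weights.

*Step 1: a search.* Call $i\in I\smallsetminus E$ *heavy for $E$* if $\alpha_i(I\smallsetminus E)>h/(4d)$. At most $(4d\Lambda/h)^2$ indices are heavy for a given $E$.

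Start with $E=\varnothing$. As long as some index that is heavy for the current $E$ has never been examined, examine the smallest one, and add it to $E$ if it lies in $D$. The set $E$ takes at most $d+1$ values, so the number of examined indices is at most

$$Q=\lceil32d^3s^2(\Lambda/\rho)^2\rceil.$$

At the end, no element of $D\smallsetminus E$ is heavy. Hence $\|v_E-v_D\|\le h/4$, and

$$D\subset\{i\in I\mid f_{v_E}(x_i)\ge3h/4\}\subset B_D.$$

The middle set depends only on $E$ and has at most $2d$ elements. Thus at most $4^d$ exposed sets lead to the same final $E$. It remains to count the possible runs of the search.

*Step 2: reduction to finitely many coordinates.* Set $\delta=(8s)^{-r/(2-r)}$. Let $\Psi_i$ be $\Phi(x_i)$ with its entries of modulus at most $\delta$ replaced by $0$. Then $\Psi_i$ has at most $\delta^{-2}$ nonzero entries, and $\|\Phi(x_i)-\Psi_i\|_{r^*}\le\delta^{(2-r)/r}=1/(8s)$. Therefore

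$$|f_{v_D}(x_i)-\langle v_D\mid\Psi_i\rangle|\le h/8.\tag{3.1}$$

Number the coordinates in the supports of the examined $\Psi_i$ in order of first appearance, breaking ties by a fixed order on $\mathbb K$. At most $N=\lceil Q\delta^{-2}\rceil$ numbers are used. Each examined $\Psi_i$ becomes a vector of $\mathbb R^N$ that is determined by the past of the search. The restriction of $v_D$ to the numbered coordinates, padded with zeros, becomes a vector $\bar v\in\mathbb R^N$.

Round the entries of $\bar v$ towards $0$ to multiples of $h$, and call the result $p_0$. The vector $p_0/h$ has integer entries, so $\|p_0/h\|_1\le\|p_0/h\|_r^r\le s^r$. There are consequently at most $(2N+1)^{s^r}$ possibilities for $p_0$. Moreover,

$$\|p_0-\bar v\|^2\le h^{2-r}\rho^r=h^2s^r.\tag{3.2}$$

*Step 3: a perceptron.* Along the search, maintain a vector $p$, initially equal to $p_0$. When $i$ is examined, guess "high" if $\langle p\mid\Psi_i\rangle\ge3h/4$, and "low" otherwise. There are two kinds of mistake.

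- The guess is high and $f_{v_D}(x_i)<h/2$. Then (3.1) gives $\langle p-\bar v\mid\Psi_i\rangle\ge h/8$, and we replace $p$ by $p-(h/8)\Psi_i$.
- The guess is low and $f_{v_D}(x_i)\ge h$. Then $\langle\bar v-p\mid\Psi_i\rangle\ge h/8$, and we replace $p$ by $p+(h/8)\Psi_i$.

Each update lowers $\|p-\bar v\|^2$ by at least $h^2/64$. By (3.2), there are at most $64s^r$ mistakes.

After the mistaken guesses are reversed, every low index lies outside $D$ and every high index lies in $B_D$. The search can therefore be replayed from three data: $p_0$, the times of the mistakes, and $2d$ bits telling which of the successive high indices belong to $D$. The number of runs is thus at most

$$(2N+1)^{s^r}(Q+1)^{64s^r}4^d.$$

Both $\log(2N+1)$ and $\log(Q+1)$ are at most $c\log(ds\Gamma)$, and the lemma follows. ∎

*Proof of Theorem 2.6.* For $s\ge1$, $h=\rho/s$, and an integer $d\ge1$, let $\Omega_{s,d}$ be the event

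$$\|v\|_r\le\rho,\qquad|\{i\le n\mid f_v(X_i)\ge h/2\}|\le d,\qquad P_{\mathcal X}[f_v\ge h]\ge128d/n.$$

It is empty if $d>n$. Otherwise, apply Lemma 3.1 to $Z_1,\dots,Z_{n+d}$. Conditioning on $Z_1,\dots,Z_n$ shows that $\{n+1,\dots,n+d\}$ is exposed with probability at least $\mathsf P(\Omega_{s,d})(128d/n)^d$. By exchangeability, all $\binom{n+d}{d}\ge(n/d)^d$ subsets of size $d$ are exposed with the same probability. Hence

$$\mathsf P(\Omega_{s,d})\le8^{-d}\exp\big(cs^r\log(ds\Gamma)\big).$$

Set $d_s=\lceil c's^r(\log(s\Gamma)+\tau)\rceil$. If $c'\ge3$ is large enough in terms of $r$, the last bound is at most $e^{-d}$ for all $d\ge d_s$.

Take the union over $d\ge d_s$, over $s=2^l$ with $l\ge0$, and over the two rules $U$ and $-U$. Its probability is at most $4\sum_{l\ge0}8^{-l-1}e^{-\tau}\le e^{-\tau}$. Outside this union, if $\|v\|_r\le\rho$, then for every $l$ and $h_l=2^{-l}\rho$,

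$$P_{\mathcal X}[|f_v|\ge h_l]\le128\Big(P_n[|f_v|\ge h_l/2]+\frac{2d_{2^l}}n\Big).\tag{3.3}$$

Now $|f_v|\le\rho$, and every $t\in[0,\rho]$ satisfies

$$t^2\le4\sum_{l:\,h_l\le t}h_l^2\qquad\text{and}\qquad\sum_{l:\,h_l\le2t}h_l^2\le6t^2.$$

Since $r<2$, we also have $\sum_l4^{-l}d_{2^l}\le c(\log\Gamma+\tau)$. Multiplying (3.3) by $h_l^2$ and summing over $l$ gives (2.4). ∎

**Lemma 3.2.** *Let $U(S)$ be the $m$-th iterate of (2.1) when the sum in $T_n$ runs over $S$, the factor $1/n$ being unchanged. Then $U$ is $m\sqrt{2/n}$-stable, with weights*

$$\alpha_i(S)=\frac1n\sum_{j<m}|f_{u_j}(x_i)-y_i|,$$

*where $(u_j)$ are the iterates for $S$.*

*Proof.* Since $|S|\le2n$, the Hessian of the data term lies between $0$ and $2\operatorname{Id}$. The iteration map $T_S$ is therefore nonexpansive and does not increase the objective. In particular,

$$\sum_{i\in S}|f_{u_j}(x_i)-y_i|^2\le\sum_{i\in S}y_i^2\le2n,$$

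and Minkowski's inequality gives the bound on the weights. If $(u_j')$ are the iterates for $S'\subset S$, then

$$\|u_{j+1}-u'_{j+1}\|\le\|T_Su_j-T_{S'}u_j\|+\|u_j-u_j'\|\le\frac1n\sum_{i\in S\smallsetminus S'}|f_{u_j}(x_i)-y_i|+\|u_j-u_j'\|.$$

Summing over $j<m$ completes the proof. ∎

## 4 Statistical analysis

Set $M_n=m_n$ for (2.1) and $M_n=m_n^2$ for (2.2). By Lemma A.1(i)–(ii), every iterate $u$ of index at most $m_n$ satisfies $J_n(u)\le J_n(0)\le1/2$ and

$$\|f_u\|_{(n)}\le2,\qquad\lambda_nG(u)\le1,\qquad\|u\|^2\le M_n.\tag{4.1}$$

The same is true of minimizers when $m_n=+\infty$. We first prove convergence on the sample.

**Proposition 4.1.** *Set $\rho_n^2=M_n$, or suppose that $G\ge\|\cdot\|^r$ and set $\rho_n=\lambda_n^{-1/r}$. If $\rho_n^2=O(n)$, then*

$$\|\widehat f_n-f_{\mathcal C}\|_{(n)}^2+\lambda_nG(\widehat u_n)+\frac{\|\widehat u_n\|^2}{M_n}\to0\tag{4.2}$$

*in probability. If $\rho_n^2=O(n/\log n)$, the convergence is almost sure.*

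*Proof.* Set $\xi(x,y)=y-f_{\mathcal C}(x)$, $W_n=(P_n-P)(\xi\Phi)$, and

$$\Delta_n=|(P_n-P)(\xi f_{\mathcal C})|+\sup\big\{\langle W_n\mid u\rangle\ \big|\ \|u\|\le\rho_n,\ \|f_u\|_{(n)}\le2\big\}.$$

We claim that $\Delta_n\to0$ in the required sense. The first term tends to $0$ almost surely. The law of the iterated logarithm for square integrable Hilbert-valued variables [13, Chapter 8] gives $\|W_n\|=O(\sqrt{(\log\log n)/n})$ almost surely. This settles the case $\rho_n^2=O(n/\log n)$.

Suppose only that $\rho_n^2=O(n)$. Let $\Sigma=P(\Phi\otimes\Phi)$ and $\Sigma_n=P_n(\Phi\otimes\Phi)$, and let $\Pi$ be the spectral projection of $\Sigma$ for $[\varepsilon,1]$. For $u$ as in the supremum,

$$\varepsilon\|\Pi u\|\le\|\Sigma u\|\le2+\rho_n\|\Sigma_n-\Sigma\|.$$

The right-hand side is bounded in probability, because $\mathsf E\|\Sigma_n-\Sigma\|^2\le1/n$. Thus $\langle W_n\mid\Pi u\rangle\to0$ in probability, uniformly in $u$. For the remaining part,

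$$\rho_n^2\,\mathsf E\|(\operatorname{Id}-\Pi)W_n\|^2\le\frac{\rho_n^2}{n}\,P\big(\xi^2\|(\operatorname{Id}-\Pi)\Phi\|^2\big).$$

This tends to $0$ with $\varepsilon$, uniformly in $n$, since $\Phi\perp\ker\Sigma$ almost surely. The claim follows.

Set $\mathcal E_n=J_n-\frac12P_n\xi^2$. The optimality of $f_{\mathcal C}$ gives $P(\xi(f_u-f_{\mathcal C}))\le0$ on $\operatorname{dom}G$. Expanding the square, we find that every $u$ satisfying (4.1) obeys

$$\mathcal E_n(u)\ge\tfrac12\|f_u-f_{\mathcal C}\|_{(n)}^2+\lambda_nG(u)-\Delta_n.\tag{4.3}$$

Fix $w\in\operatorname{dom}G$. For (2.1), combine (4.3) with Lemma A.1(i), or with minimality if $m_n=+\infty$. For (2.2), combine it with Lemma A.1(iii), taking $\eta=\Delta_n+|\mathcal E_n(w)|$. In each case the left-hand side of (4.2) is at most an absolute constant times

$$\Delta_n+|\mathcal E_n(w)|+\|w\|^2/M_n.$$

Finally, $\mathcal E_n(w)\to\frac12(R(f_w)-R(f_{\mathcal C}))$ almost surely, and the choice of $w$ makes this limit arbitrarily small. ∎

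We also use the following consequence of [18, Lemma 3.6].

**Lemma 4.2.** *Let $\delta\in\left]0,1\right[$ and suppose that $(9/n)\log(n/\delta)\le t\le\|\Sigma\|$. With probability at least $1-\delta$, we have $\Sigma+t\operatorname{Id}\preccurlyeq2(\Sigma_n+t\operatorname{Id})$.*

*Proof of Theorem 2.3(iii) and of consistency in Theorem 2.4(ii).* We may assume that $\Sigma\ne0$. Apply Lemma 4.2 with $\delta=n^{-2}$ and $t=27(\log n)/n$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $w$,

$$\|\widehat f_n-f_w\|_{L^2}^2\le2\|\widehat f_n-f_w\|_{(n)}^2+\frac{54\log n}{n}\|\widehat u_n-w\|^2.$$

In both settings Proposition 4.1 gives $\|\widehat u_n\|^2=o(n/\log n)$ almost surely. Together with the law of large numbers, it also gives $\|\widehat f_n-f_w\|_{(n)}\to\|f_{\mathcal C}-f_w\|_{L^2}$ for each fixed $w$. It remains to let $f_w$ tend to $f_{\mathcal C}$ along a sequence. ∎

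*Proof of consistency in Theorem 2.4(i) and (iii).* Here $M_n=O(n)$. Let $\widehat f_n'$ be the estimator obtained when $Z_1$ is replaced by $Z_{n+1}$, and set $V_n=|\widehat f_n'(X_1)-f_{\mathcal C}(X_1)|$. Then $\mathsf EV_n^2=\mathsf E\|\widehat f_n-f_{\mathcal C}\|_{L^2}^2$. We show that $V_n\to0$ in probability and that $(V_n^2)$ is uniformly integrable.

Let $\varepsilon>0$. Symmetrization and the contraction principle [13, Chapter 4] give

$$\mathsf E\sup_{\|u\|\le\varepsilon\sqrt n}(P-P_n)\min\{1,|f_u-f_{\mathcal C}|\}\le2\varepsilon.$$

By (4.2), both $\|\widehat u_n\|/\sqrt n$ and $\|\widehat f_n-f_{\mathcal C}\|_{(n)}$ tend to $0$ in probability. Hence $\mathsf E\min\{1,V_n\}\to0$.

Let $x_j=u_j$ in case (i) and $x_j=\widetilde u_j$ in case (iii). For some constant $C$, deleting $Z_1$ from the sum in $T_n$ moves $\widehat u_n$ by at most

$$A_n=\frac C{m_n}\sum_{j<m_n}|f_{x_j}(X_1)-Y_1|.$$

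In case (i) this is Lemma 3.2. In case (iii) it is Lemma A.1(iv), applied to the difference of the two runs, with $B$ the Hessian of the reduced data term and $g_j=-(f_{x_j}(X_1)-Y_1)\Phi(X_1)/n$. Passing through the common subsample, we obtain

$$V_n\le|\widehat f_n(X_1)-f_{\mathcal C}(X_1)|+A_n+A_n',\tag{4.4}$$

where $A_n'$ has the same law as $A_n$.

By exchangeability, $\mathsf E|f_{u_j}(X_1)-f_{\mathcal C}(X_1)|^2=\mathsf E\|f_{u_j}-f_{\mathcal C}\|_{(n)}^2$. By (4.1), the last integrand is dominated by the uniformly integrable sequence $(2+\|f_{\mathcal C}\|_{(n)})^2$. These expectations are therefore bounded. They also tend to $0$ uniformly in $j\in[\sqrt{m_n},m_n]$, as one sees by applying Proposition 4.1 to a maximizing index.

It follows that the first term of (4.4) tends to $0$ in mean square, and that $A_n\le C|\xi(Z_1)|+\varepsilon_n$ with $\mathsf E\varepsilon_n^2\to0$. So $(V_n^2)$ is uniformly integrable. ∎

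*Proof of Theorem 2.3(i).* Set $a_n=n\lambda_n^{2/r}$. By passing to subsequences, it is enough to treat three cases.

If $m_n=O(n)$, Theorem 2.4(i) applies. If $m_n>n^2$, then (2.3) gives $\log n=O(a_n)$ and item (iii) applies.

In the remaining case, $m_n/n\to+\infty$ and $m_n\le n^2$. Then $a_n\to+\infty$ and $\log(m_n/n)\le Ca_n$ for some constant $C$. In particular, Proposition 4.1 applies with $\rho_n=\lambda_n^{-1/r}$.

Fix $w\in\operatorname{dom}G$ and $\varepsilon>0$, and set $\rho=\varepsilon\lambda_n^{-1/r}$. By (4.2), $\|\widehat u_n-w\|_r\le\rho$ with probability tending to $1$. Apply Theorem 2.6 with $\tau=a_n$ to the rule $U-w$, where $U$ is as in Lemma 3.2. We have

$$\frac{\rho^2}n=\frac{\varepsilon^2}{a_n}\qquad\text{and}\qquad\frac\Lambda\rho=\frac{m_n}{n}\cdot\frac{\sqrt{2a_n}}{\varepsilon}.$$

Hence, with probability tending to $1$,

$$\|\widehat f_n-f_w\|_{L^2}^2\le c_r\big(\|\widehat f_n-f_w\|_{(n)}^2+(C+2)\varepsilon^2\big).$$

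The empirical norm tends to $\|f_{\mathcal C}-f_w\|_{L^2}$ in probability. Since $w$ and $\varepsilon$ are arbitrary, the proof is complete. ∎

## 5 Counterexamples

A *block* consists of finitely many atoms, each with a mass and a deterministic output, finitely many features supported on these atoms, and a separable penalty on the corresponding coefficients. Call a block *$\varepsilon$-bad at $n$* if its total mass is at most $\varepsilon$ and if, with probability at least $1-\varepsilon$, its atoms contribute at least $1/\varepsilon$ to $\|\widehat f_n\|_{L^2}^2$. Both iterations, as well as the minimization of $J_n$, decouple over disjoint blocks. Being bad is therefore a property of the block alone.

It suffices to find, for each $\varepsilon\in\left]0,1\right[$, blocks that are $\varepsilon$-bad at arbitrarily large $n$. Indeed, take disjoint blocks that are $2^{-l}$-bad at $n_l$, for $l\ge1$ and $n_1<n_2<\cdots$. Put the remaining mass on an atom where all features vanish. The Borel–Cantelli lemma then gives $R(\widehat f_{n_l})\to+\infty$ almost surely.

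Fix $\varepsilon$ and set $K=2/\varepsilon$. Each block below contains $d$ atoms, called *cells*, where $d\to+\infty$ and $d\le\sqrt n$. Their common mass $q$ is defined by $d(1-q)^n=K$, so that $q\sim(\log d)/n$. Let $E$ be the set of cells that the sample misses. The variable $|E|$ is a sum of negatively correlated indicators with mean $K$, so its variance is at most $K$. Thus

$$\mathsf P[1\le|E|\le2K]\ge1-\varepsilon/2.\tag{5.1}$$

Limits below are taken along a subsequence, and implicit constants may depend on $\varepsilon$.

**Proposition 5.1.** *Suppose that $L_n=\log\min\{M_n/n,n\}\to+\infty$ along a subsequence. For large $n$ in it, there is an $\varepsilon$-bad block with zero penalty. If also $n\lambda_n^{2/r}/L_n\to0$, there is one whose penalty on each coefficient is $\iota_{[-\rho,\rho]}+\rho^{r-1}|\cdot|$ for some $\rho>0$. When $r=1$, the indicator can be omitted.*

*Proof.* Set $d=\lfloor e^{L_n/2}\rfloor$ and $\rho^2=8K/(\varepsilon q)$, so that $\rho^2\asymp n/L_n$. The cells have output $0$. One further atom has mass $\varepsilon/2$ and output $1$. For $1\le k\le d$, the feature $\phi_k$ equals $1$ on cell $k$, equals $1/\rho$ on the further atom, and vanishes elsewhere. For large $n$ we have $d/\rho^2\le1$ and $dq\le\varepsilon/2$, as required.

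Let $\widehat p$ be the empirical mass of the further atom. For large $n$, with probability at least $1-\varepsilon$, the event in (5.1) occurs and $\widehat p\ge\varepsilon/4$. We work on this event.

Set $\theta=0$ for the zero penalty and $\theta=\lambda_n\rho^r$ otherwise. In both cases $\theta\to0$. With $t=\rho^{-1}\sum_k\mu_k$, the objective $J$ of the block satisfies

$$J(u)\ge\frac{\widehat p}2(t-1)^2+\theta t+\frac1{2n}\sum_{k\notin E}\mu_k^2.$$

Set $t^*=1-\theta/\widehat p$. Let $w$ have a single nonzero coordinate, located in $E$ and equal to $t^*\rho$. Then $w$ minimizes the right-hand side and gives equality, so it minimizes $J$. By Lemma A.1(i) and (iii), the output of either algorithm satisfies

$$\frac{\widehat p}2(t-t^*)^2+\frac1{2n}\sum_{k\notin E}\mu_k^2\le J(u)-J(w)\le\frac{2\rho^2}{M_n}.$$

This also holds for every minimizer when $M_n=+\infty$. Consequently $t\to1$, and

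$$\sum_{k\notin E}|\mu_k|\le2\rho\sqrt{dn/M_n}=o(\rho).$$

For large $n$ we thus have $\sum_{k\in E}\mu_k\ge\rho/2$, whence $q\sum_{k\in E}\mu_k^2\ge q\rho^2/(8K)=1/\varepsilon$. ∎

The next block exploits inertia. One coefficient gathers speed, while the observations move the coefficients of all observed cells slightly out of its way. The first constraints to become active then belong to unobserved cells, and these cells receive a fixed share of the momentum.

**Proposition 5.2.** *Use (2.2). Suppose that, along a subsequence, $m_n^2=O(n)$ and $m_n^2(\log n)/n\to+\infty$. For large $n$ in it, there is an $\varepsilon$-bad block whose penalty consists of interval constraints.*

*Proof.* Write $m=m_n$ and set

$$p=\varepsilon/4,\qquad d=\lfloor n^{0.01}\rfloor,\qquad\delta=n^{-0.2},\qquad H=pm/400,\qquad\ell=n^{0.22}.$$

The coefficients are $a$, $b$, and $(v_k,w_k)_{1\le k\le d}$. The only constraints are $w_k\le\delta H$. With $\chi_k=w_k+\delta v_k-\delta a$, the atoms are as follows.

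| Atoms | Mass of each | Output | Value of $f_u$ |
|---|---|---|---|
| one | $p$ | $1$ | $a/(4m)$ |
| one | $p$ | $1$ | $n^{-0.55}b$ |
| one for each $k$ | $p/d$ | $0$ | $\chi_k/2$ |
| the cells | $q$ | $0$ | $(v_k-\delta b)/2$ |

By (5.1) and Chernoff's bound, the following hold together with probability at least $1-\varepsilon$ for large $n$:

- $1\le|E|\le2K$;
- each cell is observed at most $\log n$ times;
- every other atom has empirical mass within $10\%$ of its mass.

On this event the data term is

$$\frac{p_1}2\Big(\frac a{4m}-1\Big)^2+\frac{p_2}2(n^{-0.55}b-1)^2+\sum_k\frac{\sigma_k}2\chi_k^2+\sum_k\frac{s_k}2(v_k-\delta b)^2.$$

Here $p_1,p_2\in[0.9p,1.1p]$ and $\sigma_k\ge p/(5d)$. Moreover $s_k=0$ for $k\in E$, and $1/(4n)\le s_k\le(\log n)/n$ for $k\notin E$.

*Step 1: equations of motion.* Iterates carry an additional index $j\le m$. For a scalar sequence $x$, set $\mathsf Dx_j=x_{j+1}-\widetilde x_j$. With $\omega_j=(j-1)j(j+1)$, we have

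$$x_1=\mathsf Dx_0\qquad\text{and}\qquad\omega_j(x_j-x_{j-1})=\sum_{i<j}\omega_{i+1}\mathsf Dx_i.\tag{5.2}$$

In particular, if $\mathsf Dx_i\ge\varphi\ge0$ for all $i<j$, then $x_j-x_{j-1}\ge\varphi j/4$ and $x_j\ge\varphi j^2/8$.

By Lemma A.1(ii), each coefficient changes by at most $1$ per step, and $|\chi_k|\le\sigma_k^{-1/2}\le n^{0.01}$. Hence

$$|w_{k,j}|\le2\delta j+n^{0.01}\qquad\text{and}\qquad\delta\sum_k\big(|w_{k,j}|+|\widetilde w_{k,j}|\big)\le n^{0.12}.\tag{5.3}$$

The projection gives $\mathsf Dw_k=-\sigma_k\widetilde\chi_k-\nu_k$, where $\nu_{k,j}\ge0$, and $\nu_{k,j}=0$ unless $w_{k,j+1}=\delta H$. Set

$$\pi_k=v_k-\delta w_k,\qquad\Pi=\sum_{k\in E}\pi_k,\qquad z=a+\delta\sum_kw_k+\Pi.$$

The terms $\sigma_k\widetilde\chi_k$ cancel in these combinations, and

$$\mathsf D\pi_k=\delta\nu_k-s_k(\widetilde v_k-\delta\widetilde b),\qquad\mathsf Dz=\frac{p_1}{4m}\Big(1-\frac{\widetilde a}{4m}\Big)-\delta\sum_{k\notin E}\nu_k.\tag{5.4}$$

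For $k\in E$ we have $\mathsf D\pi_k\ge0$, so $\pi_k\ge0$. The first term of $\mathsf Dz$ is at least $p/(6m)$, and the increments of $z$ are $O(1)$. Finally, (5.3) and the bound on $\chi_k$ give, for every $k$,

$$w_k/\delta=z-\Pi-\pi_k+O(n^{0.21}).\tag{5.5}$$

*Step 2: the observed cells move away.* Let $j^*$ be the first $j\le m$ such that $w_{k,j}=\delta H$ for some $k\notin E$, with $j^*=+\infty$ if there is none. We claim that

$$k\notin E,\quad H/3\le j\le m,\quad j<j^*\quad\Rightarrow\quad\pi_{k,j}\ge n^{0.24}.\tag{5.6}$$

Set $\psi=\delta p_2n^{-0.55}\asymp n^{-0.75}$ and $x=\delta b-\pi_k$. All coefficients are $O(\sqrt n)$, so

$$\mathsf D(\delta b)=\psi(1-n^{-0.55}\widetilde b)+\delta^2\sum_ls_l(\widetilde v_l-\delta\widetilde b)=\psi+O(n^{-0.8}).$$

For the steps that produce iterates of index less than $j^*$, (5.3) and (5.4) then give

$$\mathsf Dx=\psi-s_k\widetilde x+O(n^{-0.8}).$$

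Let $b^0$ and $x^0$ solve $\mathsf Db^0=\psi$ and $\mathsf Dx^0=\psi-s_k\widetilde x^0$ with zero initial values, and set $\pi^0=b^0-x^0$. By Lemma A.1(iv), $\pi_{k,j}=\pi^0_j+O(n^{0.2})$.

The sequence $x^0$ is the accelerated iteration for $(s_k/2)(\cdot-\psi/s_k)^2$. Lemma A.1(iii) with $\eta=0$ shows that $\widetilde x^0\ge0$. Thus $\mathsf D\pi^0=s_k\widetilde x^0\ge0$. It follows that $\pi^0$ is nondecreasing and that $\widetilde x^0_j\le\widetilde b^0_j\le\psi(j+1)^2$.

Let $j_0=\lfloor n^{0.499}\rfloor$. For $j<j_0$ we get successively

$$\mathsf Dx^0_j\ge\psi/2,\qquad\widetilde x^0_j\ge\psi j^2/16,\qquad\mathsf D\pi^0_j\ge\psi j^2/(64n).$$

By (5.2), $\pi^0_{j_0}\gtrsim\psi j_0^4/n\asymp n^{0.246}$. Since $j_0\le H/3$ for large $n$, this proves (5.6).

*Step 3: the unobserved cells receive momentum.* Let $j_2$ be the first $j\le m$ with $z_j\ge H+4\ell$, or $j_2=m$ if there is none.

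Suppose that $j^*\le j_2$. By (5.3), $j^*-1\ge H/3$. Apply (5.6) at $j^*-1$ and (5.5) at $j^*$ to obtain $z_{j^*}\ge H+n^{0.24}-O(n^{0.21})$. This contradicts $z_{j^*}\le H+4\ell+O(1)$.

Hence $j^*>j_2$, and (5.4) gives, for $j\le j_2$,

$$z_j-z_{j-1}\ge\frac{pj}{24m}\qquad\text{and}\qquad z_j\ge\frac{pj^2}{48m}.\tag{5.7}$$

By the choice of $H$, it follows that $j_2\le m/2$ and $z_{j_2}\ge H+4\ell$.

Let $j_1$ be the last index before $j_2$ with $z_{j_1}\le H-\ell$. The increments of $z$ are bounded, so $j_1\gtrsim m$. Then (5.7) gives $j_2-j_1=O(\ell)$.

By (5.5), no constraint with $k\in E$ is active up to time $j_1$, so $\Pi_{j_1}=0$. At time $j_2$, (5.5) for any $k\in E$ gives $H\ge z_{j_2}-2\Pi_{j_2}-o(\ell)$, so $\Pi_{j_2}\ge\ell$. Consequently $\Pi_i-\Pi_{i-1}\gtrsim1$ for some $i\in\left]j_1,j_2\right]$.

Since $\mathsf D\Pi\ge0$, (5.2) shows that $\omega_j(\Pi_j-\Pi_{j-1})$ is nondecreasing. As $i\gtrsim m$, we get $\Pi_j-\Pi_{j-1}\gtrsim1$ for $m/2\le j\le m$, and hence $\Pi_m\gtrsim m$. Now $|E|\le2K$, and $\delta w_k$ and $\delta b$ are $o(m)$. So some $k\in E$ has $v_{k,m}-\delta b_m\gtrsim m$. The contribution of this cell to $\|\widehat f_n\|_{L^2}^2$ is at least of order

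$$qm^2\asymp m^2(\log n)/n\to+\infty.\qquad∎$$

*Proof of Theorem 2.3(ii) and of divergence in Theorem 2.4.* If (2.3) fails, then $L_n\to+\infty$ and $n\lambda_n^{2/r}/L_n\to0$ along a subsequence. Proposition 5.1 applies, and its penalty satisfies $\iota_{[-\rho,\rho]}+\rho^{r-1}|\cdot|\ge|\cdot|^r$.

In Theorem 2.4, if $M_n/n$ is unbounded, use Proposition 5.1 with zero penalty. The only other case is that of item (ii) with $m_n^2=O(n)$ and $m_n^2(\log n)/n$ unbounded, which is covered by Proposition 5.2. ∎

## Appendix A Estimates for the two iterations

The following estimates are standard in substance. We prove them because our comparison point need not be a minimizer.

**Lemma A.1.** *Let $F$ be convex on a Hilbert space $\mathcal H$, with a $1$-Lipschitz gradient. Let $g\in\Gamma_0(\mathcal H)$ be finite at $0$, and set $J=F+g$ and $T=\operatorname{prox}_g\circ(\operatorname{Id}-\nabla F)$. Let $w\in\operatorname{dom}g$ and $m\ge1$. All sequences start from $0$.*

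(i) *If $u_{j+1}=Tu_j$, then $(J(u_j))$ is nonincreasing and*
$$J(u_m)+\frac{\|u_m-w\|^2}{2m}\le J(w)+\frac{\|w\|^2}{2m}.$$

(ii) *If $u_{j+1}=T\widetilde u_j$, then $J(u_j)+\frac12\|u_j-u_{j-1}\|^2$ is nonincreasing.*

(iii) *If $u_{j+1}=T\widetilde u_j$, $\eta\ge0$, and $J(u_j)\ge J(w)-\eta$ for all $j\le m$, then*
$$J(u_m)\le J(w)+\frac{2\|w\|^2}{m^2}+\eta,\qquad\max\{\|u_m-w\|^2,\|\widetilde u_m-w\|^2\}\le\|w\|^2+2\eta m^2.$$

(iv) *If $0\preccurlyeq B\preccurlyeq\operatorname{Id}$ and $x_{j+1}=(\operatorname{Id}-B)\widetilde x_j+g_j$, then $\|x_m\|\le\sqrt2\,m\sum_{j<m}\|g_j\|$.*

*Proof.* By [3, Lemma 2.3], for all $x$ and $y$ in $\mathcal H$,

$$J(Tx)+\tfrac12\|Tx-y\|^2\le J(y)+\tfrac12\|x-y\|^2.\tag{A.1}$$

(i) Take $x=y=u_j$ for monotonicity. Then take $x=u_j$ and $y=w$, and sum over $j<m$.

(ii) Take $x=\widetilde u_j$ and $y=u_j$.

(iii) Set $t_j=(j+1)/2$, $z_j=u_{j-1}+t_j(u_j-u_{j-1})$, and $D_j=J(u_j)-J(w)$. Take $x=\widetilde u_j$ and $y=(1-1/t_{j+1})u_j+w/t_{j+1}$ in (A.1). Convexity gives

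$$t_{j+1}^2D_{j+1}+\tfrac12\|z_{j+1}-w\|^2\le(t_j^2-\tfrac14)D_j+\tfrac12\|z_j-w\|^2.$$

Hence, for $1\le j\le m$,

$$t_j^2D_j+\tfrac12\|z_j-w\|^2\le\tfrac12\|w\|^2+(j-1)\eta/4.$$

This yields the bound on $D_m$, as well as $\|z_j-w\|^2\le\|w\|^2+2\eta j^2$. Both $u_m$ and $\widetilde u_m$ are convex combinations of $z_1,\dots,z_m$.

(iv) Set $N_j^2=\langle Bx_j\mid x_j\rangle+\|x_j-x_{j-1}\|^2$. Apply (A.1) with $J=\frac12\langle B\,\cdot\mid\cdot\rangle$, $x=\widetilde x_j$, and $y=x_j$. The triangle inequality then gives $N_{j+1}\le N_j+\sqrt2\|g_j\|$. Finally, $\|x_m\|\le\sum_{j=1}^mN_j$. ∎
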